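\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{L_{*}}
\newcommand{\HF}{L_{\rm F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\title{Newton's Method with Three Point Compressors:\\ A Short Proof of the Local Rates}
\author{Claude}
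\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algname{Newton-3PC} method of \citet{N3PC} communicates Hessians through an arbitrary {\em three point compressor}. Their main theorem asserts three local rates that do not depend on the condition number. We give a short, self-contained proof, with the same neighborhood and contraction factors and a smaller constant in the superlinear rate. The proof rests on a {\em dichotomy}. After a slow Newton step, the locality hypothesis by itself forces the Lyapunov function to contract. After a fast step, one scalar inequality does. This removes the Hessian recursion at the center of the original proof, which we show to be false in general. The original paper uses one Lyapunov weight in its proof and prints another in its statement. We cover a range of weights containing the first, and show by a counterexample that the second must be a misprint.
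\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this note is a second-order method for the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{ f(x) := \frac1n\sum_{i=1}^n f_i(x) \Big\},
\end{equation}
in which only device $i\in[n]:=\{1,\dots,n\}$ can evaluate $f_i$, and all devices talk to one server. An exact Newton step would require a $d\times d$ matrix from each device. A cheaper approach is to keep estimates of these matrices on the server and correct them by short messages. The analysis must then control two coupled errors: the distance to the minimizer $x^*$, and the error of the Hessian estimates.

\subsection{Related work: from Hessian learning to three point compressors}

Learning the Hessian at the optimum from compressed messages goes back to \algname{NewtonLearn} \citep{NL}. It was extended to general finite sums in \algname{FedNL} \citep{FedNL} and to other matrix bases in \algname{Basis Learn} \citep{BL}. For gradient methods, \citet{3PC} introduced three point compressors (3PC) as a common generalization of the error feedback scheme EF21 \citep{EF21} and lazy aggregation \citep{LAG}. \citet{N3PC} joined the two lines in \algname{Newton-3PC}. Later work on compressed Hessians over networks \citep{Liu} and on lazy Hessians \citep{Doikov} concerns different algorithms.

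The only earlier argument we know for the rates of \algname{Newton-3PC} with a general 3PC is the original one, which adapts the analysis of \algname{FedNL}. Everything we say about it refers to the arXiv version of June 2022. We have not examined the journal text.

\section{Motivation and Contributions}

The original proof of Theorem~4.2 of \citet{N3PC} derives a squared error bound separately for each of two update rules. It combines these bounds with a recursion for the distance from the estimates to $\nabla^2 f_i(x^*)$, their Lemma~B.1. That recursion is the delicate part, because a 3PC controls the distance to the {\em current} Hessian $\nabla^2 f_i(x^k)$. The proof of the lemma replaces one distance by the other in its last step, and the resulting inequality can fail (Example~\ref{ex:lemma}).

\subsection{A shorter argument}
We treat both update rules with one identity and keep the resulting bound unsquared. From then on the proof involves only real numbers. The bound is used in two directions: small errors give a fast step, and a slow step shows that the current errors are large. In the latter case the Lyapunov function is so large that the assumed bound on the next Hessian error already gives contraction, whatever the compressor does. In the former case there is enough room to pass between the two distances by the triangle inequality. No parameters are tuned, and the superlinear rate takes one further line. The whole proof is in Appendices~\ref{apx:aux} and~\ref{apx:main}.

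The bound on the Newton step is of a classical type \citep{Kelley}, and its ingredients for both update rules are in \citet{FedNL}. Measuring the compression error at the current iterate is taken from \citet{3PC}. Our contribution is the dichotomy, together with the use of the locality hypothesis at the next iterate.

\subsection{The same rates, with a smaller constant}
We keep the hypotheses and contraction factors of the original theorem, and allow every randomized 3PC and nonsymmetric estimates. One of the two terms in the original superlinear constant turns out to be unnecessary. The separate theorems of \citet{N3PC} on bidirectional compression and partial participation are not treated here.

\section{Three Point Compressors}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

\begin{definition}[\citealp{3PC,N3PC}]
Fix $A\in(0,1]$ and $B\ge0$. A 3PC with these parameters assigns to each triple $\mH,\mY,\mX\in\R^{d\times d}$ a matrix $\cC_{\mH,\mY}(\mX)\in\R^{d\times d}$, which may be random, so that
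\begin{equation}\label{eq:3PC}
\E\|\cC_{\mH,\mY}(\mX)-\mX\|_{\rm F}^2 \le (1-A)\|\mH-\mY\|_{\rm F}^2 + B\|\mX-\mY\|_{\rm F}^2 .
\end{equation}
\end{definition}

Each round uses fresh randomness, so \eqref{eq:3PC} holds conditionally on the past. Independence across devices is not needed.

\section{\algname{Newton-3PC} and Its Local Rates}\label{sec:method}

\subsection{The method}

Algorithm~\ref{alg:main} restates the method. Here $[\cdot]_\mu$ is the Frobenius projection onto the closed convex set of symmetric matrices $\mM\succeq\mu\mI$.

\begin{algorithm}[H]
\caption{\algname{Newton-3PC} \citep{N3PC}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$ and $\mH_1^0,\dots,\mH_n^0\in\R^{d\times d}$
\FOR{$k=0,1,2,\dots$}
\STATE $\mH^k=\frac1n\sum_{i}\mH_i^k$ and $l^k=\frac1n\sum_{i}\|\mH_i^k-\nabla^2f_i(x^k)\|_{\rm F}$
\STATE {\em Option 1:} $\mM^k=[\mH^k]_\mu$ \qquad {\em Option 2:} $\mM^k=\mH^k+l^k\mI$
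\STATE $x^{k+1}=x^k-(\mM^k)^{-1}\nabla f(x^k)$
\STATE $\mH_i^{k+1}=\cC_{\mH_i^k,\nabla^2f_i(x^k)}\big(\nabla^2f_i(x^{k+1})\big)$ on each device $i\in[n]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Local convergence theory}

\begin{assumption}\label{asm:main}
The function $f$ is strongly convex with parameter $\mu>0$. Each map $\nabla^2f_i$ is $\HS$-Lipschitz in the spectral norm and $\HF$-Lipschitz in the Frobenius norm.
\end{assumption}

Put $(C,D)=(2,\HS^2)$ for Option~1 and $(C,D)=(8,(\HS+2\HF)^2)$ for Option~2. For a weight $W$, let
\[
\cH^k:=\frac1n\sum_{i=1}^n\|\mH_i^k-\nabla^2f_i(x^*)\|_{\rm F}^2,\qquad
\Phi^k:=\cH^k+W\HF^2\|x^k-x^*\|^2,\qquad
\theta:=1-\min\Big\{\frac A2,\frac13\Big\}.
\]

\begin{theorem}\label{th:main}
Under Assumption~\ref{asm:main}, run Algorithm~\ref{alg:main} with either option and any 3PC, and take any $W\ge\frac6A+9B$. Suppose that $\|x^0-x^*\|\le\frac{\mu}{\sqrt{2D}}$ and that, almost surely, $\cH^k\le\frac{\mu^2}{4C}$ for every $k\ge0$. Then, for every $k\ge0$,
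\begin{equation}\label{eq:linear}
\|x^k-x^*\|^2\le 2^{-k}\|x^0-x^*\|^2\quad\text{almost surely},\qquad \E[\Phi^k]\le\theta^k\Phi^0,
\end{equation}
\begin{equation}\label{eq:superlinear}
\E\left[\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\right]\le\theta^k\,C\,\frac{\Phi^0}{\mu^2}.
\end{equation}
If $x^k=x^*$, then $x^{k+1}=x^*$ and the ratio is read as $0$.
\end{theorem}

The choice $W=6(\frac1A+3B)$ gives Theorem~4.2 of \citet{N3PC}, with the Lyapunov function used in their proof (their Appendix~B.2). Their version of \eqref{eq:superlinear} has the larger factor
\begin{equation}\label{eq:oldconstant}
C+\frac{AD}{12(1+3AB)\HF^2}
\end{equation}
in place of $C$. The display before their theorem prints the weight as $6(\frac1A+3AB)$. Theorem~\ref{th:main} covers that weight too when $A\ge\frac12$, but for general $A$ it makes the statement false (Example~\ref{ex:weight}).

As in the original theorem, the bound on all $\cH^k$ is a hypothesis. \citet{N3PC} verify it for deterministic compressors by means of their Lemma~B.1, so we record an independent sufficient condition. It is not used in the proof of Theorem~\ref{th:main}.

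\begin{lemma}[Deterministic 3PC]\label{lem:det}
Under Assumption~\ref{asm:main}, suppose that the compressor is deterministic and that
\[
\|x^0-x^*\|\le\frac{\mu}{\sqrt{2D}},\qquad
\sqrt{\cH^0}+\big(2+\sqrt{6B}\big)\HF\|x^0-x^*\|\le\frac{\mu}{2\sqrt C}.
\]
Then $\cH^k\le\frac{\mu^2}{4C}$ for every $k\ge0$.
\end{lemma}

\section{Examples}\label{sec:examples}

Three examples with $n=d=1$ explain the form of the theorem and of its proof. They are constructed in Appendix~\ref{apx:examples}.

\begin{example}[The printed weight]\label{ex:weight}
Let $A=10^{-2}$, $B=10^4$ and $W=6(\frac1A+3AB)$. There is a run satisfying both locality hypotheses for which, at $k=1$, the Lyapunov rate fails and \eqref{eq:superlinear} fails even with the factor \eqref{eq:oldconstant}.
\end{example}

\begin{example}[The Hessian recursion]\label{ex:lemma}
Lemma~B.1 of \citet{N3PC} implies that, if $\|x^k-x^*\|^2$ is at least halved in every step, then
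\begin{equation}\label{eq:B1}
\E[\cH^1]\le\Big(1-\frac A2\Big)\cH^0+\Big(\frac1A+3B\Big)\HF^2\|x^0-x^*\|^2 .
\end{equation}
For $A=\frac15$ and $B=0$, there is such a run that satisfies both locality hypotheses and violates \eqref{eq:B1}.
\end{example}

\begin{example}[Locality at the next iterate]\label{ex:next}
Let $A=\frac23$, $B=0$ and $W=6(\frac1A+3B)$. There is a run satisfying both locality hypotheses at $k=0$ for which $\Phi^1>\theta\Phi^0$.
\end{example}

By the last example, contraction from $\Phi^k$ to $\Phi^{k+1}$ does not follow from the hypotheses at time $k$ alone, however sharp the estimates. This is why our proof uses the bound on $\cH^{k+1}$.

\appendix
\part*{Appendix}

\section{Deferred Proofs from Section~\ref{sec:method}}

\subsection{Auxiliary lemma}\label{apx:aux}

We may assume $\HS\le\HF$. Indeed, replacing $\HS$ by $\min\{\HS,\HF\}$ preserves Assumption~\ref{asm:main}, does not increase $D$, and leaves the conclusions unchanged. Denote the two locality radii by $m:=\frac{\mu}{2\sqrt C}$ and $R:=\frac{\mu}{\sqrt{2D}}$ (with $R=\infty$ if $D=0$), and set
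\[
r_k:=\|x^k-x^*\|,\qquad \rho_k:=\HF r_k,\qquad h_k:=\sqrt{\cH^k},\qquad
e_k:=\Big(\frac1n\sum_{i=1}^n\|\mH_i^k-\nabla^2f_i(x^k)\|_{\rm F}^2\Big)^{1/2}.
\]
Thus $\Phi^k=h_k^2+W\rho_k^2$. Let $\E_k$ be the expectation given the history up to $x^k,\mH_1^k,\dots,\mH_n^k$. This history determines $x^{k+1}$. The triangle inequality for the root mean square norm, and \eqref{eq:3PC} averaged over $i$, give respectively
\begin{equation}\label{eq:basic}
|h_k-e_k|\le\rho_k,\qquad \E_k[e_{k+1}^2]\le(1-A)e_k^2+B(\rho_k+\rho_{k+1})^2 .
\end{equation}

\begin{lemma}\label{lem:step}
For both options, $\mM^k$ is invertible and
\begin{equation}\label{eq:step}
r_{k+1}\le\frac1{\sqrt8}\Big(\frac{h_k}{m}+\frac{r_k}{R}\Big)r_k\le\frac{h_k+\rho_k}{\sqrt8\,m}\,r_k .
\end{equation}
\end{lemma}

\begin{proof}
We have $\langle\mM^kv,v\rangle\ge\mu\|v\|^2$ for all $v$: by construction in Option~1, and because $\|\mH^k-\nabla^2f(x^k)\|\le l^k$ in Option~2. Hence $\|\mM^kv\|\ge\mu\|v\|$. In the identity
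\[
\mM^k(x^{k+1}-x^*)=\big(\mM^k-\nabla^2f(x^*)\big)(x^k-x^*)-\big[\nabla f(x^k)-\nabla^2f(x^*)(x^k-x^*)\big],
\]
the square bracket is a Taylor remainder of norm at most $\frac12\HS r_k^2$. In Option~1 the projection is nonexpansive and fixes $\nabla^2f(x^*)$, so $\|\mM^k-\nabla^2f(x^*)\|\le\|\mH^k-\nabla^2f(x^*)\|_{\rm F}\le h_k$. In Option~2 the same norm is at most $h_k+l^k\le h_k+e_k\le 2h_k+\HF r_k$. In both cases,
\[
\mu r_{k+1}\le\Big(\sqrt{C/2}\;h_k+\tfrac12\sqrt D\,r_k\Big)r_k,
\]
which is the first inequality. The second holds because $D\le2C\HF^2$, that is, $1/R\le\HF/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{apx:main}

\paragraph{Distance to the solution.}
If $r_k\le R$, then $h_k\le m$ and \eqref{eq:step} give
\begin{equation}\label{eq:half}
r_{k+1}^2\le\tfrac12r_k^2 .
\end{equation}
By induction this holds for all $k$, which proves the first rate.

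\paragraph{Lyapunov function.}
It suffices to show $\E_k[\Phi^{k+1}]\le\theta\Phi^k$. Write $h=h_k$ and $\rho=\rho_k$, and note that $\theta=\max\{1-\frac A2,\frac23\}$. The history at time $k$ determines which of the following cases occurs.

\medskip\noindent{\em Slow step: $r_{k+1}^2>\frac13r_k^2$.}
By \eqref{eq:step} and the Cauchy--Schwarz inequality,
\[
m^2\le\tfrac38(h+\rho)^2\le\tfrac38\big(\tfrac32+1\big)\big(\tfrac23h^2+\rho^2\big)\le\tfrac23h^2+\rho^2 .
\]
Using $h_{k+1}\le m$, \eqref{eq:half} and $W\ge6$, we get
\[
\Phi^{k+1}\le m^2+\tfrac W2\rho^2\le\tfrac23h^2+\big(1+\tfrac W2\big)\rho^2\le\tfrac23\Phi^k .
\]

\medskip\noindent{\em Fast step: $r_{k+1}^2\le\frac13r_k^2$.}
Put $c=1/\sqrt2$. By $h_{k+1}\le m$, \eqref{eq:basic} and \eqref{eq:step},
\[
h_{k+1}^2-e_{k+1}^2\le2h_{k+1}(h_{k+1}-e_{k+1})\le2m\rho_{k+1}\le c(h+\rho)\rho .
\]
Also, \eqref{eq:basic} and \eqref{eq:half} give $\E_k[e_{k+1}^2]\le(1-A)(h+\rho)^2+3B\rho^2$. Add these two bounds, and apply $bh\rho\le\frac A2h^2+\frac{b^2}{2A}\rho^2$ to the cross term, whose coefficient is $b=2+c-2A$:
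\begin{align*}
\E_k[h_{k+1}^2]
&\le\Big(1-\frac A2\Big)h^2+\Big(\frac{(2+c)^2+2A(A-c)}{2A}-3+3B\Big)\rho^2\\
&\le\theta h^2+\Big(\frac4A-3+3B\Big)\rho^2 .
\end{align*}
The second line holds because the numerator is at most $(2+c)^2+2(1-c)=\frac{13}2+\sqrt2<8$. Now
\[
\frac4A-3+3B=\Big(\frac23-\frac A2\Big)\frac6A+\frac13\cdot9B\le\Big(\theta-\frac13\Big)W .
\]
Adding $W\rho_{k+1}^2\le\frac13W\rho^2$ therefore yields $\E_k[\Phi^{k+1}]\le\theta\Phi^k$.

\paragraph{Superlinear rate.}
By \eqref{eq:step},
\[
\frac{r_{k+1}^2}{r_k^2}\le\frac{h_k^2+\rho_k^2}{4m^2}\le\frac{C\,\Phi^k}{\mu^2},
\]
and \eqref{eq:superlinear} follows by taking expectations. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

Clearly $h_0\le m$. Suppose that $h_j\le m$ for all $j<k$. Then \eqref{eq:half} holds at these indices, and \eqref{eq:basic} gives $e_{j+1}^2\le e_j^2+3B\,2^{-j}\rho_0^2$. Summing over $j<k$, we obtain $e_k^2\le e_0^2+6B\rho_0^2$. Hence
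\[
h_k\le e_k+\rho_k\le e_0+\big(1+\sqrt{6B}\big)\rho_0\le h_0+\big(2+\sqrt{6B}\big)\rho_0\le m,
\]
and the claim follows by induction. \qed

\section{Deferred Computations from Section~\ref{sec:examples}}\label{apx:examples}

All three examples use Option~1 with $n=d=1$ and
\[
f(u)=\frac a2u^2+\frac16|u|^3,\qquad
\cC_{\mH,\mY}(\mX)=\mX+\sqrt{(1-A)(\mH-\mY)^2+B(\mX-\mY)^2},
\]
where $a\ge1$. This compressor satisfies \eqref{eq:3PC} with equality. Since $f''(u)=a+|u|$, Assumption~\ref{asm:main} holds with $\mu=\HS=\HF=1$. Thus $x^*=0$, $m=1/\sqrt8$ and $R=2m$.

\subsection{Examples~\ref{ex:weight} and~\ref{ex:lemma}}

Take $a=1$, $x^0=\varepsilon>0$ and $\mH^0=1-t\varepsilon$, with $t\ge0$ fixed. For small $\varepsilon$, Lemma~\ref{lem:det} gives the locality hypotheses, and hence \eqref{eq:half}, for all $k$. Since $\mM^0=1$, we have $x^1=-\varepsilon^2/2$. With $\gamma:=\sqrt{(1-A)(t+1)^2+B}$, it follows that
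\[
\mH^1=1+\gamma\varepsilon+\cO(\varepsilon^2),\qquad
\frac{r_2}{r_1}=\Big|1-\frac{1+\varepsilon^2/4}{\mH^1}\Big|=\gamma\varepsilon+\cO(\varepsilon^2).
\]
So $\cH^1$ and $r_2^2/r_1^2$ are both $\gamma^2\varepsilon^2+\cO(\varepsilon^3)$.

For Example~\ref{ex:weight}, take $t=0$. Then $\gamma^2>10^4$, whereas $\Phi^0=2400\,\varepsilon^2$ and the factor \eqref{eq:oldconstant} is less than $3$. Both rates fail at $k=1$ once $\varepsilon$ is small.

For Example~\ref{ex:lemma}, take $t=9$. Then $\gamma^2=80$, whereas the right side of \eqref{eq:B1} is $(0.9\cdot81+5)\varepsilon^2=77.9\,\varepsilon^2$.

\subsection{Example~\ref{ex:next}}

Here $W=9$ and $\theta=\frac23$. Take $a=1+m$, $x^0=2m$ and $\mH^0=1$, so that $r_0=R$ and $h_0=m$. Then $x^1=-4m^2=-\frac12$ and $h_1=\frac12+\sqrt3\,m>1$. Therefore
\[
\Phi^1>1+\frac94>\frac{37}{12}=\frac23\Big(\frac18+\frac92\Big)=\theta\Phi^0 .
\]
This is consistent with Theorem~\ref{th:main}, because $h_1>m$.

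\end{document}
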